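# EXACT ORDER OF APPROXIMATION FOR AN OPTIMAL CONTROL PROBLEM WITH DISTRIBUTED IMPULSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Q=(0,T)\times\Omega$, where $\Omega\subset\mathbf R^N$, and consider the heat equation with point sources

$$(1.1)\qquad\begin{cases}y_t-\Delta y=\sum_{i=1}^n u_i(t)\otimes\delta_{x_i}&\text{in }Q,\\ y=0&\text{on }(0,T)\times\partial\Omega,\\ y(0,x)=y_0(x)&\text{in }\Omega .\end{cases}$$

Problem (P) is to minimize $I(u)=\int_Q|y-\tilde y|\,dxdt$ under the constraints $L_{1i}\le u_i\le L_{2i}$. Aniţa and Moroşanu [2] replace $\delta_{x_i}$ by $\eta_k(x-x_i)$, where $\eta_k$ is a continuous probability density supported in $B(0,1/k)$. This gives a problem $(P_k)$ with cost $I_k$. Their main result ([2], Theorem 3.1) makes three assertions about the optimal controls:

$$(1.2)\qquad I_k(u_k^*)\to I(u^*),\qquad I(u_k^*)\to I(u^*),\qquad u_k^*\rightharpoonup u^*\ \text{weak star}.$$

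We find the exact speed of the first two limits, in the worst case over all integrable targets, for every nonnegative kernel of small support and in every dimension. For $\eta_k(x)=k^N\eta(kx)$ the orders are as follows.

| profile $\eta$ | first limit | second limit |
|---|---|---|
| nonzero mean | $k^{-1}$ | $k^{-1}$ |
| zero mean, non-scalar covariance | $k^{-2}\log k$ | $k^{-2}\log k$ |
| zero mean, scalar covariance | $k^{-2}$ | $k^{-2}\sqrt{\log k}$ |

In the last case the two speeds differ, because spreading a source acts like a shift in time. An explicit shift of $u_k^*$ removes the factor $\sqrt{\log k}$.

The third assertion is derived in [2] from the strict convexity of $I$. That property can fail, and so can the assertion. We prove the assertion for $N\ge2$, $L_{1i}>0$ and continuous $\tilde y-e^{t\Delta}y_0$, and we obtain a logarithmic rate when this function is Hölder continuous. We also show that, for a residual set of integrable targets, the convergence is strong.

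Section 2 contains the optimality conditions and the counterexample. The exact orders are established in Section 3. Section 4 deals with the convergence of the controls.

Problem (P) goes back to [1]. Moment conditions for regularized Dirac masses, and the resulting errors for elliptic equations, are studied in [10] and [9]. Finite element rates for pointwise control with a quadratic cost and a Tikhonov term are given in [8] and [15], and shrinking control regions for null controllability in [13]. Without a Tikhonov term, stability is usually deduced from a growth condition on the cost, as in [5]; we assume none. Generic well-posedness under linear perturbations of the cost is proved in [6]; we perturb only the target. Our uniqueness proof starts from the classical observation that the difference of two best $L^1$ approximations vanishes where the error changes sign ([11]; see [12] for analytic and harmonic approximation). We know of no earlier rate for (1.2).

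**2. The problem with impulses. Optimality conditions.** We assume that $\Omega$ is bounded and connected with $C^\infty$ boundary, that the $x_i\in\Omega$ are distinct, and that $y_0\in L^1(\Omega)$, $\tilde y\in L^1(Q)$. Let $U$ be the set of measurable controls with $L_{1i}\le u_i\le L_{2i}$. To exclude the trivial case, let $L_{11}<L_{21}$. Put

$$L=\max|L_{ji}|,\qquad d(x)=\min_i|x-x_i|,\qquad f=\tilde y-e^{t\Delta}y_0.$$

We call $f$ the target. The norm of $L^1(Q)$ is denoted by $\|\cdot\|$.

Fix $r_0\le1$ such that the closed balls $\overline B(x_i,r_0)$ are disjoint and lie in $\Omega$. Unless stated otherwise, the constants $c,C>0$ depend only on $\Omega,T,x_i,L_{ji},r_0$.

**Definition.** *A kernel is a Borel probability measure $\eta$ with support in $B(0,r_0/2)$.*

Let $G$ be the Dirichlet heat kernel of $\Omega$ and $H$ the heat kernel of $\mathbf R^N$, both equal to $0$ for $t\le0$. Set

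$$S_\eta u(t,x)=\sum_i\int_0^t\!\!\int G(t-s,x,x_i+z)\,u_i(s)\,\eta(dz)\,ds,\qquad S=S_{\delta_0}.$$

The costs are $I(u)=\|Su-f\|$ and $I_\eta(u)=\|S_\eta u-f\|$. By dominated convergence, $S_\eta:U\to L^1(Q)$ is sequentially continuous from the weak star topology to the norm topology. Hence the minima $V$ of $I$ and $V_\eta$ of $I_\eta$ are attained.

We collect some standard facts. For $\sigma\in L^\infty(Q)$, let $p$ solve $-p_t-\Delta p=\sigma$ with zero lateral and final values. Then

$$(2.1)\qquad\int_Q\sigma S_\eta u=\sum_i\int_0^Tq_i^\eta u_i\,dt,\qquad q_i^\eta(t)=\int p(t,x_i+z)\,\eta(dz).$$

For $\eta=\delta_0$ we write $q_i(t)=p(t,x_i)$. Testing the state equation with a function in $C_c^\infty(B(x_i,r_0))$ equal to $1$ on $B(x_i,r_0/2)$ gives

$$(2.2)\qquad\sup_t\Big|\int_0^tv_i\,ds\Big|\le C\sup_t\|S_\eta v(t)\|_{L^1(\Omega)} .$$

In particular $S_\eta$ is injective.

Write $G(t,x,\xi)=H(t,x-\xi)-\tilde H(t,x,\xi)$. By the maximum principle, $\tilde H$, $\partial_t\tilde H$, $\nabla_\xi\tilde H$ and $\nabla^2_\xi\tilde H$ are bounded for $\xi\in\bigcup B(x_i,r_0)$. Since $\|\nabla H(t)\|_{L^1}=Ct^{-1/2}$, it follows that

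$$(2.3)\qquad\sup_t\|(S_\eta-S)u(t)\|_{L^1(\Omega)}\le C\varepsilon\|u\|_\infty\quad\text{if }\operatorname{supp}\eta\subset B(0,\varepsilon).$$

The kernel $G$ is holomorphic in time and satisfies ([4], §3.4)

$$(2.4)\qquad|G(\zeta,x,\xi)|\le C|\zeta|^{-N/2}e^{-c|x-\xi|^2/|\zeta|},\qquad|\arg\zeta|\le\pi/4 .$$

Cauchy's inequalities give $|\partial_t^jG|\le C^{j+1}j!\,t^{-N/2-j}e^{-c|x-\xi|^2/t}$. Maximizing in $t$, and using the elliptic gradient estimate for $\Delta Su=\partial_tSu$, we obtain for $\|u\|_\infty\le 2L$

$$(2.5)\qquad|\partial_t^jSu|\le C^{j+1}(2j)!\,d^{-N-2j},\qquad|\nabla Su|\le Cd^{-N-2}.$$

The next statement is the optimality condition of [2], Theorem 2.2, in the form we need.

**Theorem 2.1.** *A control $u^*\in U$ is optimal for (P) if and only if there is $\sigma$ with $|\sigma|\le1$ such that, almost everywhere,*

$$(2.6)\qquad\sigma(Su^*-f)=|Su^*-f|,\qquad u_i^*=L_{1i}\text{ on }\{q_i>0\},\qquad u_i^*=L_{2i}\text{ on }\{q_i<0\}.$$

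*In this case, for $u\in U$ and $g=Su-f$,*

$$(2.7)\qquad I(u)-V=\int_Q\big[(1-\sigma)g^++(1+\sigma)g^-\big]+\sum_i\int_0^T|q_i|\,|u_i-u_i^*|\,dt .$$

**Proof.** Necessity follows from the sum and chain rules for the subdifferential of the continuous convex function $I$. If (2.6) holds, then (2.1) gives $\int\sigma g=I(u^*)+\sum\int|q_i||u_i-u_i^*|$. This proves sufficiency and (2.7). ∎

**Theorem 2.2.** *Let $\Omega$ be a ball centred at $x_1=0$ and let $n=1$. There are $f\in L^1(Q)$ and densities $\eta_k$ as in Section 1 such that every control is optimal for (P), while $u_k^*$ is unique and alternates between the constants $L_{11}$ and $L_{21}$.*

**Proof.** For large $k$ take $\eta_k$ supported in $B(0,k^{-2})\cap\{(-1)^kx^1>0\}$, where $x^1$ is the first coordinate. By (2.3), the function
$$F=L\Big(S1+\sum_k|(S_{\eta_k}-S)1|\Big)$$
is integrable. It dominates $|Su|$ and all $|S_{\eta_k}u|$ for $u\in U$.

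Let $\sigma=\operatorname{sgn}x^1$ and $f=-\sigma F$. Then $I(u)=\|F\|+\int q_1u$ and $I_k(u)=\|F\|+\int q_1^{\eta_k}u$. The function $p$ is odd in $x^1$ and positive for $x^1>0$, $t<T$. Hence $q_1=0$ and $(-1)^kq_1^{\eta_k}>0$. ∎

**3. Approximating problems. The exact order of convergence.** For a kernel $\eta$ define

$$m_1=\int z\,d\eta,\qquad m_2=\int|z|^2d\eta,$$
$$b(r)=\int_{|z|<r}|z|^2d\eta,\qquad A(r)=\int_{|z|<r}\Big(z\otimes z-\frac{|z|^2}N\,\mathrm{Id}\Big)d\eta,$$

and, with the Frobenius norm for matrices,

$$\rho(\eta)=|m_1|+m_2+\int_0^1|A(r)|\frac{dr}r,\qquad\beta(\eta)=\Big(\int_0^1b(r)^2\frac{dr}r\Big)^{1/2}.$$

Extend each $u_i$ by $L_{1i}$ outside $(0,T)$ and put

$$\Lambda^\pm u(t)=\int u(t\pm\theta_z)\,\eta(dz),\qquad\theta_z=\frac{|z|^2}{2N}.$$

The maps $\Lambda^\pm$ send $U$ into $U$. We consider the three errors

$$e_1=\sup|V_\eta-V|,\qquad e_2=\sup\big(I(u_\eta)-V\big),\qquad e_3=\sup\big(I(\Lambda^+u_\eta)-V\big).$$

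The suprema are taken over all $f\in L^1(Q)$ and all minimizers $u_\eta$ of $I_\eta$ on $U$. Our main result is the following.

**Theorem 3.1.** *There are $c,C>0$ such that, for every kernel $\eta$,*

$$c\rho\le e_1\le C\rho,\qquad c(\rho+\beta)\le e_2\le C(\rho+\beta),\qquad c\rho\le e_3\le C\rho .$$

**Proof.** Let $h(t)=H_t(t,e)$, where $|e|=1$, and let $h_r(t)=r^{-2}h(t/r^2)$. Then $H_t(t,x)=|x|^{-N}h_{|x|}(t)$. We have $h\in W^{1,1}(\mathbf R)$, $\int h=0$ and $|t|^{1/4}h\in L^1$. Therefore

$$(3.1)\qquad|\hat h(\nu)|\le C\min(|\nu|^{1/4},|\nu|^{-1}).$$

Define

$$\mathcal Bu(t,x)=\frac1{2N}\sum_ib(|x-x_i|)\int_0^tH_t(t-s,x-x_i)\,u_i(s)\,ds .$$

Since $b(r)\le\min(r^2,m_2)$, both $\mathcal B$ and $S$ are bounded from $L^1(0,T)^n$ to $L^1(Q)$, uniformly in $\eta$.

**Lemma 3.1.** *For $u\in U$,*

$$(3.2)\qquad\|S_\eta u-Su-\mathcal Bu\|\le C\rho,$$
$$(3.3)\qquad\|S\Lambda^\pm u-Su\mp\mathcal Bu\|\le Cm_2,$$
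$$(3.4)\qquad\|\mathcal B(\Lambda^-u-u)\|\le Cm_2,$$
$$(3.5)\qquad\|\mathcal Bu\|\le C\beta .$$

**Proof.** Consider the functions

$$E_z=H(t,x-z)-H+z\cdot\nabla H-\tfrac12\,1_{\{|x|>|z|\}}\nabla^2Hz\cdot z,$$
$$E_z^\pm=H(t\pm\theta_z,x)-H\mp\theta_z1_{\{|x|>|z|\}}H_t .$$

For $|z|=1$ they are integrable on $\mathbf R^{1+N}$. Indeed, each term is locally integrable. At infinity, the Taylor remainders are $O((|t|+|x|^2)^{-(N+3)/2})$, and the terms omitted for $|x|\le1$ are $O(t^{-N/2-1})$. By rotation and parabolic scaling, the $L^1(\mathbf R^{1+N})$ norms of $E_z$ and $E_z^\pm$ are at most $C|z|^2$ for all $z$.

Integrating $E_z$ against $\eta$ and using $\Delta H=H_t$, we get

$$\int[H(t,x-z)-H(t,x)]\,d\eta=-m_1\cdot\nabla H+\tfrac12A(|x|):\nabla^2H+\frac{b(|x|)}{2N}H_t+\int E_z\,d\eta .$$

We have $\int_0^\infty|\nabla^2H|\,dt=C|x|^{-N}$ and $|A|\le m_2$. So the first, second and fourth terms on the right have norm at most $C\rho$ in $L^1((0,T)\times(\Omega-x_i))$. The contribution of $\tilde H$ is $O(|m_1|+m_2)$ by Taylor's formula. Convolution in time gives (3.2).

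In (3.3) and (3.4) we may extend $u$ by zero instead of by $L_{1i}$. This changes $\Lambda^\pm u$ by $O(m_2)$ in $L^1(0,T)$. Then $S[u(\cdot\pm\theta)]$ is the time convolution of $u$ with $G(\cdot\pm\theta)$. The only exception is, for the upper sign, the contribution of $u|_{(0,\theta)}$, whose norm is $O(\theta)$. The bounds on $E_z^\pm$ and $\partial_t\tilde H$ now give (3.3).

Next, $\|h_r(\cdot-\theta)-h_r\|_{L^1}\le C\min(1,\theta/r^2)$. Hence

$$\|\mathcal B(u(\cdot-\theta)-u)\|\le C\int_0^\infty\min(r^2,m_2)\min(1,\theta/r^2)\frac{dr}r\le C(\theta+m_2).$$

Taking $\theta=\theta_z$ and integrating in $z$ gives (3.4).

Finally, extend $u$ by zero and recall that $b(r)=m_2$ for $r\ge1/2$. By the Cauchy–Schwarz inequality, Plancherel's theorem and (3.1),

$$\|\mathcal Bu\|\le C\sum_i\int_0^{\operatorname{diam}\Omega}b(r)\|h_r*u_i\|_{L^2}\frac{dr}r\le C\beta\sum_i\Big(\int|\hat u_i(\nu)|^2\int_0^\infty|\hat h(r^2\nu)|^2\frac{dr}r\,d\nu\Big)^{1/2}\le C\beta .$$

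This is (3.5). ∎

**Lemma 3.2.** *There is $v:(0,T)\to[-1,1]$ with $\|\mathcal B(v,0,\dots,0)\|\ge c\beta-Cm_2$.*

**Proof.** Since $h$ is real and nonzero, $|\hat h|\ge c$ on some interval $[\nu_*,\nu^*]$ with $0<\nu_*<\nu^*<4\nu_*$. Put $\nu_j=2\pi4^j/T$ and $s_j=(\nu_*/\nu_j)^{1/2}$. Let $j_0\ge0$ be the first index with $2s_{j_0}\le r_0$. Define the $T$-periodic functions

$$P(t)=\sum_{j\ge j_0}b(s_j)\cos\nu_jt,\qquad v=\operatorname{sgn}P .$$

We have $\int_t^\infty|h_r|\le C(r^2/t)^{1/4}$. So replacing $v$ by $v1_{\{t>0\}}$ changes $h_r*v$ by at most $Cr^{1/2}$ in $L^1(0,T)$. Consequently

$$\|\mathcal B(v,0,\dots,0)\|\ge c\int_0^{r_0}b(r)\|h_r*v\|_{L^1(0,T)}\frac{dr}r-Cm_2 .$$

The intervals $[s_j,s_j\sqrt{\nu^*/\nu_*}]$ are disjoint and have the same logarithmic length. On the $j$-th one, $b(r)\ge b(s_j)$ and

$$\|h_r*v\|_{L^1(0,T)}\ge|\hat h(r^2\nu_j)|\Big|\int_0^Tv\,e^{-i\nu_jt}dt\Big|\ge c\int_0^Tv\cos\nu_jt\,dt .$$

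The integral in $r$ is therefore at least $c\int_0^TvP=c\int_0^T|P|$. For lacunary trigonometric series the $L^1$ and $L^2$ norms are equivalent ([18], Ch. V, §8). As $b$ is nondecreasing,

$$\int_0^T|P|\ge c\Big(\sum_{j\ge j_0}b(s_j)^2\Big)^{1/2}\ge c\Big(\int_0^{s_{j_0}}b^2\frac{dr}r\Big)^{1/2}\ge c\beta-Cm_2 .\qquad∎$$

Fix $\chi\in C_c^\infty(B(0,r_0))$ equal to $1$ on $B(0,r_0/2)$.

**Lemma 3.3.** *There is $\varphi\in C^1_c(B(0,r_0))$ with $\varphi(0)=0$, $|\varphi|+|\Delta\varphi|\le1$ and $a:=\int\varphi\,d\eta\ge c\rho$.*

**Proof.** The functions $\chi(x)\,e\cdot x$, for a suitable unit vector $e$, and $\chi(x)|x|^2$ have integrals $|m_1|$ and $m_2$.

To obtain a third function, let $D(r)=A(r)/|A(r)|$ when $r<1$ and $A(r)\ne0$, and $D(r)=0$ otherwise. Let a tilde denote convolution in the variable $\log r$ with a fixed even smooth probability density supported in $[-1,1]$. Put

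$$\Psi(r)=\int_r^\infty\tilde D(s)\frac{ds}s,\qquad\varphi_3(x)=\chi(x)\,\Psi(|x|)x\cdot x .$$

The matrix $\Psi$ is symmetric and traceless, so

$$\Delta(\Psi x\cdot x)=\big(\Psi''+(N+3)\Psi'/r\big)x\cdot x.$$

Thus $|\varphi_3|+|\Delta\varphi_3|\le C$. The total variation of $A$ is at most $m_2$, whence

$$\int\varphi_3\,d\eta=\int_0^\infty\tilde D:A\,\frac{dr}r=\int_0^1D:\tilde A\,\frac{dr}r\ge\int_0^1|A|\frac{dr}r-m_2 .$$

One of the three integrals is therefore at least $c\rho$. We divide the corresponding function by a constant. ∎

We return to the proof of Theorem 3.1.

*Upper bounds.* Lemma 3.1 gives, for $u\in U$,

$$\|S_\eta u-S\Lambda^+u\|\le C\rho,\qquad\|S_\eta\Lambda^-u-Su\|\le C\rho,\qquad\|S_\eta u-Su\|\le C(\rho+\beta).$$

For the middle estimate, apply (3.2) to $\Lambda^-u$ and then use (3.3) and (3.4). If $u^*$ is optimal for (P), we deduce

$$V\le I(\Lambda^+u_\eta)\le V_\eta+C\rho,\qquad V_\eta\le I_\eta(\Lambda^-u^*)\le V+C\rho,\qquad I(u_\eta)\le V_\eta+C(\rho+\beta).$$

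These are the three upper bounds.

*The bound $e_1\ge c\rho$.* Let $\ell(t)=(T-t)/(1+T)$, $p=\ell(t)\varphi(x-x_1)$ and $\sigma=-p_t-\Delta p$. Then $|\sigma|\le1$, all $q_i$ vanish, $q_1^\eta=a\ell$, and $q_i^\eta=0$ for $i>1$.

Choose a constant control $u'\in U$ with $|u_1'|=\max(|L_{11}|,|L_{21}|)>0$, and take $f=S_\eta u'$. Then $V_\eta=0$, while for every $u\in U$

$$I(u)\ge\Big|\int_Q\sigma(Su-S_\eta u')\Big|=a|u_1'|\int_0^T\ell\,dt\ge c\rho .$$

*The bounds $e_2,e_3\ge c\rho$.* Repeat this construction with $c_1(\varphi-\frac a2\chi)$ in place of $\varphi$, where $c_1>0$ is a constant small enough that $|\sigma|\le1$. Now $q_1=-c_1a\ell/2$ and $q_1^\eta=c_1a\ell/2$.

Choose functions $\sigma_j$ with values $\pm1$ that converge weak star to $\sigma$. The corresponding functions $q^j,q^{\eta,j}$ converge pointwise and boundedly to $q,q^\eta$. Take $f_j=-\sigma_jF$ with $F=L(S\mathbf1+S_\eta\mathbf1)$, where $\mathbf 1=(1,\dots,1)$. For this target,

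$$I(u)=\|F\|+\int q^j\cdot u,\qquad I_\eta(u)=\|F\|+\int q^{\eta,j}\cdot u .$$

Any minimizers $u^j$ of $I_\eta$ satisfy $u_1^j\to L_{11}$ in $L^1(0,T)$. The same holds for $(\Lambda^+u^j)_1$. Compare each of these controls with the one obtained by changing its first component to $L_{21}$. Letting $j\to\infty$, we find

$$e_2,\ e_3\ge\frac{c_1a}2(L_{21}-L_{11})\int_0^T\ell\,dt\ge c\rho .$$

*The term $\beta$.* Let $\bar u$ be the centre of $U$ and $v$ the function of Lemma 3.2. By the triangle inequality, one of the controls $u'=\bar u\pm\frac12(L_{21}-L_{11})(v,0,\dots,0)$ satisfies $\|\mathcal Bu'\|\ge c\beta-Cm_2$.

Take $f=S_\eta u'$. Then $u_\eta=u'$ and $V_\eta=0$, so $V\le C\rho$ by the upper bound for $e_1$. By (3.2),

$$I(u')=\|(S_\eta-S)u'\|\ge c\beta-C\rho.$$

Thus $e_2\ge c\beta-C\rho$. Together with $e_2\ge c\rho$, this completes the proof. ∎

**Remark.** Let $\eta$ be a continuous probability density supported in $B(0,1)$, and $\eta_k(x)=k^N\eta(kx)$. A change of variables gives, as $k\to\infty$,

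$$\rho(\eta_k)=\frac{|m_1|}k+\frac{m_2}{k^2}+\frac1{k^2}\int_0^k|A(r)|\frac{dr}r,\qquad\beta(\eta_k)\sim\frac{m_2\sqrt{\log k}}{k^2},$$

where $m_1,m_2,A$ refer to $\eta$. For $r\ge1$, $A(r)$ is the traceless part of the matrix of second moments. This gives the table of Section 1. The targets that realize the lower bounds depend on the kernel.

**4. Convergence of the optimal controls.** Let $\eta_k$ be any kernels supported in $B(0,1/k)$, and let $u_k^*$ be any minimizers of $I_{\eta_k}$. By (2.3), $I(u_k^*)\le V+C/k$. It is therefore enough to study almost optimal controls for (P).

**Theorem 4.1.** *Let $N\ge2$, $L_{1i}>0$ for all $i$, and $f\in C(\overline Q)$. Then (P) has a unique optimal control $u^*$, and $u_k^*\rightharpoonup u^*$ weak star.*

*If $f$ is Hölder continuous, there are $\kappa>0$ and $C=C(f)$ such that $u\in U$, $0<\delta<1/2$ and $I(u)\le V+\delta$ imply*

$$(4.1)\qquad\sup_t\|S(u-u^*)(t)\|_{L^1(\Omega)}+\max_i\sup_t\Big|\int_0^t(u_i-u_i^*)\,ds\Big|\le C|\log\delta|^{-\kappa}.$$

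*In particular, for such $f$, the optimal states of $(P_k)$ converge in $C([0,T];L^1(\Omega))$, and the primitives of $u_k^*$ converge uniformly, at the rate $(\log k)^{-\kappa}$.*

**Proof.** We use two known inequalities.

(a) *Doubling* ([7]; iterate formula (9) of [17]). Let $W$ solve a symmetric uniformly elliptic equation in divergence form with Lipschitz coefficients, and let $R$ be small. If $|W|\le1$ on $B(X,C_0R)$ and $\sup_{B(X,R)}|W|\ge e^{-K}$, then

$$\sup_{B(X,r)}|W|\ge(r/2R)^{C(1+K)}\qquad\text{for }r\le R .$$

The constants depend only on the dimension and the bounds for the coefficients.

(b) *Cartan's estimate* ([14], Ch. I, Theorem 11, applied at a maximum point in the closed unit disc). If $g$ is holomorphic with $|g|\le1$ for $|\zeta|<12$, and $E\subset[-1,1]$ has measure at least $\mu\in(0,1)$, then

$$\sup_{|\zeta|\le1}|g|\le(\sup_E|g|)^{c/\log(2/\mu)}.$$

The same holds for polydiscs in $\mathbf C^N$ and $E\subset[-1,1]^N$, with exponent $c/\log^N(2/\mu)$. This follows by induction on $N$, since the fibres of $E$ of measure at least $c\mu$ lie over a set of measure at least $c\mu$.

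**Lemma 4.1.** *There are $\alpha,\gamma_0,C_1>0$ with the following property. Let $v\in U-U$, $w=Sv$, $0<\gamma\le\gamma_0$, $0<\mu\le\gamma^3$ and $0<\lambda<1$. If $\|w(t)\|_{L^1(\Omega)}\ge\gamma$ and the set*
$$E=\{x\in\Omega:\ d(x)\ge\gamma^2,\ |w(t,x)|\le\lambda\}$$
*has measure greater than $C_1\mu$, then $\log(1/\lambda)\le\gamma^{-\alpha}|\log\mu|^{N+1}$.*

**Proof.** We pass to an elliptic equation in one more variable, a device used in [16]. Put

$$W(s,x)=\frac1M\sum_{j\ge0}\frac{(-1)^js^{2j}}{(2j)!}\,\partial_t^jw(t,x),\qquad M=C\gamma^{-2N}\ge1 .$$

By (2.5), the series converges for $|s|<c\,d(x)$. Its sum is harmonic, vanishes for $x\in\partial\Omega$, and satisfies $|W|\le1$ where $d\ge\gamma^2/2$. Extend $W$ oddly in $x$ to the double of $\Omega$, which carries a Lipschitz metric ([3], §3). Then (a) applies in charts at all points $(0,x)$ with $x\in\overline\Omega$ and $d(x)\ge\gamma^2$, with the radius $R(x)=c\,d(x)$.

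Define $K(x)$ by $e^{-K(x)}=\sup_{B((0,x),R(x))}|W|$. Since $G\le H$, we have $|w|\le Cd^{1-N}$. So the region $\{d<\gamma^2\}$ contributes at most $\gamma/2$ to $\|w(t)\|_{L^1}$. Hence $K\le C|\log\gamma|$ at some point of $\{d\ge\gamma^2\}$.

By (a), $K(x')\le C(1+K(x))$ when $x'$ is within $R(x)/4$ of $x$. As $N\ge2$, any two points of $\{d\ge\gamma^2\}$ are joined in that set by at most $C|\log\gamma|$ such steps. Thus $K$ is bounded there by a fixed power of $1/\gamma$. Applying (a) once more, we find $\alpha'$ such that

$$(4.2)\qquad\sup_{B((0,x),r)}|W|\ge r^{\gamma^{-\alpha'}}\qquad\text{for }d(x)\ge\gamma^2,\ r\le R(x).$$

Remove from $E$ the points within $\mu$ of $\partial\Omega$. For large $C_1$, a set $E'$ of measure at least $\mu$ remains. Let $r=c_2\mu$ with $c_2$ small. Cover $E'$ by at most $Cr^{-N}$ cubes of half-side $r$ centred in $E'$. In one of them, with centre $x_0$, the set $E'$ has relative measure at least $c\mu$.

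The function $W$ is harmonic and bounded by $1$ in $B((0,x_0),\mu)$. So $w(t,\cdot)/M$ extends holomorphically, with bound $C$, to the polydisc of radius $12r$ about $x_0$. By (b), it is at most $C\lambda^\vartheta$ on the polydisc of radius $r$, where $\vartheta=c|\log\mu|^{-N}$.

Cauchy's inequalities now give, for $|x-x_0|\le r/2$,

$$M^{-1}|\partial_t^jw|=M^{-1}|\Delta^jw|\le CN^j(2j)!\,(2/r)^{2j}\lambda^\vartheta .$$

Therefore $|W|\le C\lambda^\vartheta$ on $B((0,x_0),r/(4\sqrt N))$. Comparison with (4.2) proves the lemma, with $\alpha=\alpha'+1$ and $\gamma_0$ small. ∎

We resume the proof of Theorem 4.1. The constants may now depend on $f$. Let $u^*$ be any optimal control, with multiplier $\sigma$. Let $I(u)\le V+\delta$, and put $v=u-u^*$, $w=Sv$. Let $\omega$ be the modulus of continuity of $f$. For small $\delta$ set

$$\varepsilon=\delta^{1/(N+3)},\qquad\tau=\varepsilon^{1/(N+3)},\qquad\lambda=C_2\big(\omega(\varepsilon)+\sqrt\tau\big),$$

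where $C_2\ge1$ is a large constant. We shall prove that, for all sufficiently small $\gamma$,

$$(4.3)\qquad\lambda\le\exp(-\gamma^{-\alpha-5N-6})\quad\Longrightarrow\quad\sup_t\|w(t)\|_{L^1(\Omega)}<2\gamma .$$

*Step 1: $w$ is small where $\sigma$ is not close to $1$.* For $d(x)^2<t$, the positivity of the $L_{1i}$ gives

$$Su^*(t,x)\ge c\int_{d^2}^ts^{-N/2}ds-C\ge c\log(t/d^2)-C .$$

Since $f$ is bounded, there is $c_0>0$ such that

$$(4.4)\qquad\sigma=1\quad\text{a.e. on }\{d(x)\le c_0\sqrt t\}.$$

Let $\sigma_\varepsilon(X)$ be the mean of $\sigma$ over $B(X,\varepsilon)\cap Q$. This is a continuous function of $X\in\overline Q$. Put

$$\mathcal D=\{(t,x)\in(\tau,T]\times\overline\Omega:\ \sigma_\varepsilon<1-\varepsilon\}.$$

By (4.4), $d(x)\ge c_0\sqrt t/2$ on $\overline{\mathcal D}$.

Let $X\in\overline{\mathcal D}$ satisfy $\sigma_\varepsilon(X)=1-\varepsilon$. Both $1-\sigma$ and $1+\sigma$ have integral at least $c\varepsilon^{N+2}$ over $B(X,\varepsilon)\cap Q$. Let $g$ be either $Su-f$ or $Su^*-f$. By (2.5), on this set $g$ differs from $g(X)$ by at most $\omega(\varepsilon)+C\varepsilon\tau^{-(N+2)/2}$. So (2.7) gives

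$$|g(X)|\le\omega(\varepsilon)+C\varepsilon\tau^{-(N+2)/2}+C\delta\varepsilon^{-N-2}\le\lambda/4 .$$

Subtracting the two functions $g$, we get $|w(X)|\le\lambda/2$.

Let $Z(t)=e^{(t-\tau)\Delta}|w(\tau)|$, so that $\|Z(t)\|_{L^1}\le C\tau$. The functions $\pm w-Z$ are continuous on $\overline{\mathcal D}$ and solve the heat equation in $\mathcal D$. They are nonpositive for $t=\tau$ and on $\partial\Omega$. They are at most $\lambda/2$ on the rest of the relative boundary of $\mathcal D$. By the maximum principle, $|w|\le\lambda/2+Z$ in $\mathcal D$.

Hence, for each $t>\tau$, we have $|w(t,\cdot)|\le\lambda$ on the section $\mathcal D_t$, outside the set $\{Z(t)>\sqrt\tau\}$. That set has measure at most $C\sqrt\tau$.

*Step 2: if $w$ is not small, then $\sigma$ is almost $1$.* Suppose that (4.3) fails. By continuity there is an interval $J=[t_0,t_1]$ on which $\|w(t)\|_{L^1}\ge\gamma$, with the values $\gamma$ at $t_0$ and $2\gamma$ at $t_1$. The semigroup is an $L^1$ contraction, so

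$$(4.5)\qquad\sum_i\int_J|v_i|\,dt\ge\gamma,\qquad|J|\ge c\gamma,\qquad t_0\ge c\gamma .$$

Put $\mu=\exp(-\gamma^{-5})$. Then $\delta,\varepsilon,\sqrt\tau\le\lambda\le\mu$. For small $\gamma$ we have $\tau<t_0$, $\varepsilon\le|J|$ and $c_0\sqrt{t_0}/2\ge\gamma^2$.

The hypothesis of (4.3) excludes the conclusion of Lemma 4.1. So that lemma and Step 1 give $|\mathcal D_t|\le C\mu$ for $t\in J$. By Fubini's theorem,

$$(4.6)\qquad\int_{J\times\Omega}(1-\sigma)\le C\int_{J\times\Omega}(1-\sigma_\varepsilon)\le C\mu .$$

*Step 3: the switching functions cannot be too small.* Let $\psi>0$ solve $-\Delta\psi=1$ in $\Omega$, $\psi=0$ on $\partial\Omega$. For $t\in J$, Duhamel's formula gives $q_i(t)=F_i(t_1-t)-k_i(t)$, where

$$F_i(\zeta)=\psi(x_i)+\big[e^{\zeta\Delta}(p(t_1)-\psi)\big](x_i),\qquad k_i(t)=\int_t^{t_1}\big[e^{(s-t)\Delta}(1-\sigma(s))\big](x_i)\,ds\ge0 .$$

We have $\int_0^TG(s,x,x_i)\,ds\le Cd^{1-N}$. Together with (4.4) and (4.6), this gives $\int_Jk_i\le C\gamma^{2-2N}\mu$. By (2.7),

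$$(4.7)\qquad\sum_i\int_J|v_i(t)|\,|F_i(t_1-t)|\,dt\le\delta+C\gamma^{2-2N}\mu .$$

Since $|p|\le T$, (2.4) shows that $F_i$ is holomorphic and uniformly bounded in the sector $0\le\arg\zeta\le\pi/4$. It also shows that $|F_i(\zeta_0)|\ge\psi(x_i)/2$ at a fixed distant point $\zeta_0$ of the bisector.

The map $\zeta\mapsto\zeta^4$ takes the sector onto a half-plane. The Poisson inequality for $\log|F_i|$ therefore yields

$$\int_0^Ts^3\log^-|F_i(s)|\,ds\le C .$$

It follows that $\{s\in(0,T):|F_i(s)|<e^{-K}\}$ has measure at most $CK^{-1/4}$. Take $K=C\gamma^{-4}$ with $C$ large. By (4.5), the left side of (4.7) is then at least $\frac\gamma2\exp(-C\gamma^{-4})$. The right side is at most $C\gamma^{2-2N}\exp(-\gamma^{-5})$. For small $\gamma$ this is a contradiction, and (4.3) is proved.

*Conclusion.* If $u$ is also optimal, then $\delta$, and hence $\lambda$, may be taken arbitrarily small. So $w=0$ and $u=u^*$. Every weak star cluster point of $\{u_k^*\}$ is optimal, which gives the convergence.

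If $f$ is Hölder continuous, then $\lambda\le C\delta^c$. Now (4.3) and (2.2) give (4.1) with $\kappa=1/(\alpha+5N+6)$. The last assertion follows by taking $\delta=C/k$ and using (2.3). ∎

The logarithm in (4.1) cannot be replaced by a power of $\delta$.

**Theorem 4.2.** *Let $N\ge2$ and $L_{1i}>0$ for all $i$. There is a Lipschitz target $f$ such that, for every small $\delta$, some $u\in U$ satisfies*

$$I(u)\le V+\delta,\qquad\sup_t\Big|\int_0^t(u_1-u_1^*)\,ds\Big|\ge c|\log\delta|^{-2}.$$

**Proof.** Let $\Gamma$ be the fundamental solution of $-\Delta$. Choose a radial $g_0\in C_c^\infty(B(0,r_0))$ with $|g_0|\le1$, $g_0=1$ near $0$, $\int g_0=\int\Gamma g_0=0$, and small $L^2$ norm. To obtain it, add to a very narrow bump at $0$ a small combination of two fixed bumps on disjoint annuli.

By Newton's theorem, $\Phi=\sum_i(\Gamma*g_0)(\cdot-x_i)$ is supported in $\bigcup B(x_i,r_0)$. Moreover $\Phi(x_i)=0$, and $\|\Phi\|_{L^2}$ is small.

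Fix a ball $O\subset\Omega$ disjoint from the $B(x_i,r_0)$. The heat equation is null controllable from $O$ by bounded controls ([3], Theorem 2, and duality). So there is $g_1$, supported in $(T/2,T)\times O$, with $\|g_1\|_\infty\le C\|\Phi\|_{L^2}\le1$, such that the Dirichlet solution of

$$-Y_t-\Delta Y=g_1,\qquad Y(T)=-\Phi,$$

vanishes for $t\le T/2$.

Put $p=\Phi+Y$ and $\sigma=-\Delta\Phi+g_1$. Then $|\sigma|\le1$, $\sigma=1$ near the points $x_i$, and $q_i=0$ on $(0,T/2)$. Define $u_i^*$ by (2.6) where $q_i\ne0$, and as the midpoint of $[L_{1i},L_{2i}]$ elsewhere.

Let $\chi_0(x)\in[0,1]$ be a smooth function equal to $1$ near the $x_i$ and supported where $\sigma=1$ for all $t$. Take $f=(1-\chi_0)Su^*$. This function is Lipschitz by (2.5). Since $Su^*\ge0$, condition (2.6) holds and $u^*$ is optimal.

For a large integer $l$ and $\tau=c\,l^{-2}$, put

$$v_1=\frac{L_{21}-L_{11}}2\binom l{\lfloor l/2\rfloor}^{-1}\sum_{j=0}^l(-1)^j\binom lj1_{[j\tau,(j+1)\tau)},\qquad v=(v_1,0,\dots,0).$$

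Then $v$ is supported in $[0,T/2)$, $u=u^*+v$ belongs to $U$, and $\sup_t|\int_0^tv_1|\ge c\tau$.

The function $Sv$ is an $l$-th finite difference in time. By (2.5), $|Sv|\le\tau^lC^{l+1}(2l)!\le Ce^{-l}$ on $\{\chi_0<1\}$, provided the constant in $\tau$ is small. On $\{\chi_0=1\}$ we have $\sigma=1$ and $Su-f\ge0$. Hence (2.7) gives

$$I(u)-V\le2\int_{\{\chi_0<1\}}|Sv|\le Ce^{-l}.$$

It remains to take $l$ of order $|\log\delta|$. ∎

**Remark.** Theorem 4.2 concerns almost optimal controls. We do not know whether the exact minimizers $u_k^*$ can converge this slowly, nor the best value of $\kappa$. We have also not settled uniqueness for continuous targets when $N=1$ or when the sign condition is dropped.

The last result needs no restriction on $N$ or on the signs of the bounds.

**Theorem 4.3.** *There is a dense $G_\delta$ set of targets $f\in L^1(Q)$ for which (P) has a unique optimal control $u^*$ and every minimizing sequence converges to it in $L^s(0,T)^n$, $1\le s<\infty$. For these targets $u_k^*\to u^*$ strongly, whatever the kernels $\eta_k$.*

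**Proof.** Let $\mathcal G_j$ be the set of $f$ for which $\{u\in U:I(u)\le V+\delta\}$ has $L^1$ diameter less than $1/j$ for some $\delta>0$. It is open, because $I$ is $1$-Lipschitz in $f$. The conclusion holds on $\bigcap\mathcal G_j$, since $U$ is closed in $L^1$ and bounded in $L^\infty$. By Baire's theorem it suffices to prove that each $\mathcal G_j$ is dense.

Call $\hat u$ bang-bang if $\hat u_i(t)\in\{L_{1i},L_{2i}\}$ a.e. In that case $u_i-\hat u_i$ has, at each time, a sign independent of $u\in U$. So weak star convergence to $\hat u$ in $U$ implies $L^1$ convergence. A target with a unique optimal control that is bang-bang therefore lies in every $\mathcal G_j$. We show that such targets are dense.

Let $f$ and $\varepsilon>0$ be given. Take $u^*,\sigma$ as in (2.6), and put $g^*=Su^*-f$. Bang-bang controls are weak star dense, so there is one, $\hat u$, with $\hat u_i=u_i^*$ on $\{q_i\ne0\}$ and $\|S(\hat u-u^*)\|<\varepsilon$.

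Consider the countably many sets $B\cap\{\sigma=1\}$ and $B\cap\{\sigma=-1\}$ of positive measure, where $B\subset Q$ is a ball with rational centre and radius. Choose a set $E$ that meets each of them in positive measure and satisfies $\int_E|g^*|<\varepsilon$. Put

$$\hat f=S\hat u-g^*1_{Q\setminus E}.$$

Then $\|\hat f-f\|<2\varepsilon$, and $(\hat u,\sigma)$ satisfies (2.6) for $\hat f$.

Let $u$ be another optimal control for $\hat f$, and $w=S(u-\hat u)$. By (2.7) and (2.1),

$$\int_Q\sigma w=0,\qquad w=0\ \text{a.e. on }\{|\sigma|<1\},\qquad\sigma w\ge0\ \text{a.e. on }E .$$

The function $w$ is continuous where $d>0$. If $\sigma w<0$ on a set of positive measure, then $\sigma w<0$ on one of the sets $B\cap\{\sigma=\pm1\}$ above. This contradicts the choice of $E$. Thus $\sigma w=|w|$ a.e., so $w=0$ and $u=\hat u$. ∎
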